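# Provable Safety and Maximal Speed-up of Geometric Tempering for Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Tempered Langevin dynamics travels from a proposal $\nu$ to a target $\pi$ through the geometric means $\nu^{1-\lambda}\pi^\lambda$. We fix the pair $(\nu,\pi)$ and ask how much the best increasing schedule can gain, and how much the worst can lose, relative to vanilla Langevin dynamics started at $\nu$.

We first prove that the output is never farther from $\pi$ than $\nu$ is, in any $f$-divergence, and that this property, required of all tensor powers, characterizes the geometric path. The same property limits acceleration. For a Gaussian or log-Sobolev proposal, the speed-up on any instance is at most a constant determined by $\mathrm{KL}(\nu,\pi)$, a condition number $\kappa$ and the accuracy. It does not otherwise depend on the dimension or on the barriers of the target. At fixed accuracy, and when $\kappa$ is large and $\mathrm{KL}(\nu,\pi)\gtrsim\log\kappa$, the largest possible speed-up is $\exp(\Theta(\kappa\,\mathrm{KL}(\nu,\pi)))$. For general proposals at bounded Rényi divergence of order $q$, the speed-up is polynomial, with sharp exponent $q/(q-1)$.

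## 1 Introduction

Geometric tempering is meant to help a local sampler cross the barriers of a target $\pi$. The sampler starts from a proposal $\nu$ and is run against $\mu_\lambda\propto\nu^{1-\lambda}\pi^\lambda$ while $\lambda$ increases to $1$. Chehab, Korba, Stromme and Vacher (2025) studied this scheme for Langevin dynamics. They proved an upper bound on its error and optimized that bound over schedules. They also showed that $\mu_\lambda$ can have exponentially worse functional inequalities than both endpoints, and gave two examples of slow convergence.

Optimizing an upper bound does not tell us what tempering gains on a given problem. We therefore ask:

> *For a fixed pair $(\nu,\pi)$, how much faster than vanilla Langevin can tempering be, if the schedule is tuned with full knowledge of $\pi$? And can a bad schedule leave the sampler worse off than it started?*

The two questions are linked. Tempering can never move the law of the sampler farther from $\pi$ than it was initially. Crossing a bottleneck quickly requires placing much more mass on it than $\pi$ does. So a proposal that is close to the target leaves tempering little room to help.

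**Contributions.** Our upper bounds assume no functional inequality for $\pi$ or for the intermediate distributions.

1. Theorem 1 shows that the output of geometric tempering is at least as close to $\pi$ as $\nu$ is, in every $f$-divergence and for arbitrary invariant kernels. It also shows that annealed importance weights are dominated in convex order by plain importance weights. Proposition 2 is a converse.
2. Theorems 4 and 6 compare tempered and vanilla Langevin on each instance. Theorem 6, our main result, bounds the speed-up by a constant for log-Sobolev proposals.
3. Theorem 7 shows that the exponents in both comparisons are sharp. Theorem 8 shows that a non-monotone schedule can be exponentially faster than all monotone ones.

**Organization.** Section 2 collects background. Section 3 treats the possible loss from tempering, Section 4 the possible gain, and Section 5 the matching examples. Proofs are in the Appendix.

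**Related work.** The closest results are in Chehab et al. (2025). Their Appendix D.1 bounds $\chi^2(p_t,\mu_\lambda)$, where $p_t$ is the law of the sampler, when $\nu\le M\pi$. They use this to prove lower bounds for two one-dimensional targets. Theorem 1 needs no such domination and covers all $f$-divergences.

Crucinio and Pathiraja (2026) prove, from an explicit solution, that tempering never accelerates the Fisher–Rao flow. For Langevin dynamics they compare upper bounds under strong log-concavity and compute Gaussian examples. Further upper bounds rest on regularity and functional inequalities along the path (Habring and Zach, 2026; Xin et al., 2026) or on its action (Guo et al., 2025; He et al., 2026). We know of no earlier result comparing the actual convergence times of the two Langevin dynamics for general pairs.

Several of our tools have precedents.

- The order in Theorem 1 is that of Blackwell (1953).
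- Our Lyapunov function rescales the functional whose minimizer Grosse et al. (2013) identified as $\mu_\lambda$.
- Bounding displacement by entropy dissipation follows Otto and Villani (2000).
- Combining a reverse log-Sobolev inequality with concentration follows Ledoux (2011).
- Theorem 8 uses the flashing ratchet of Ajdari and Prost (1992). Non-monotone protocols also appear in Zhang et al. (2020) and Gal and Raz (2020).

**Notation.** We identify measures with their densities and write $p(g)=\int g\,dp$. For convex $f$ with $f(1)=0$, let $D_f(p,\pi)=\int f(p/\pi)\,d\pi$. Examples are TV, $\chi^2$ and KL in either direction. The Rényi divergence is $R_q(p,\pi)=\frac1{q-1}\log\int(p/\pi)^q\,d\pi$, and the Fisher divergence is $\mathrm{FD}(p,\pi)=p(|\nabla\log(p/\pi)|^2)$. Throughout,
$$K:=\mathrm{KL}(\nu,\pi)=\int\log(\nu/\pi)\,d\nu .$$

## 2 Background

**Assumption 1.** The densities $\nu\propto e^{-V_\nu}$ and $\pi\propto e^{-V_\pi}$ on $\mathbb R^d$ have smooth potentials with bounded Hessians. Both potentials satisfy $\langle\nabla V(x),x\rangle\ge a|x|^2-b$ for some $a,b>0$. We fix $L>0$ with $\nabla^2V_\pi\succeq-LI$.

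This is assumed throughout. Only $L$ enters our bounds.

**Functional inequalities.** Let $C_{LS}(\rho)$ be the least $C$ such that $\mathrm{Ent}_\rho(g^2)\le2C\rho(|\nabla g|^2)$ for all $g$. We use these standard facts (Bakry et al., 2014).

- $\mathrm{Var}_\rho(g)\le C_{LS}(\rho)\,\rho(|\nabla g|^2)$.
- $\rho(v\le\rho(v)-r)\le\exp\big(-r^2/(2C_{LS}(\rho)\|v\|_{\rm Lip}^2)\big)$ for Lipschitz $v$ and $r>0$.
- Langevin dynamics for $\rho$ contracts $\mathrm{KL}(\cdot,\rho)$ by $e^{-2t/C_{LS}(\rho)}$ in time $t$.
- Reweighting $\rho$ by $e^{-W}$ multiplies $C_{LS}$ by at most $e^{\sup W-\inf W}$ (Holley–Stroock).

For any event $E$, the data processing inequality gives
$$p(E)\le\frac{\mathrm{KL}(p,\rho)+\log2}{\log(1/\rho(E))}.\tag{1}$$

**Langevin dynamics.** Let $P_s$ be the semigroup of $dX=-\nabla V_\pi(X)\,dt+\sqrt2\,dB$. For measurable $h:\mathbb R^d\to[0,1]$ and smooth bounded Lipschitz $g$,
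$$\pi(|\nabla P_sh|^2)\le\frac1{2s},\tag{2}$$
$$|\nabla P_sg|^2\le e^{2Ls}P_s|\nabla g|^2,\tag{3}$$
$$|\nabla P_sh|^2\le4L\,(P_sh)^2\log\frac1{P_sh}\le\frac{2L}e\qquad(s\ge1/L).\tag{4}$$
Inequality (2) follows from the spectral theorem, and (3) is the Bakry–Émery gradient bound. Inequality (4) follows from $h\log h\le0$ and the reverse local log-Sobolev inequality
$$P_s(h\log h)-P_sh\log P_sh\ge\frac{1-e^{-2Ls}}{2L}\,\frac{|\nabla P_sh|^2}{P_sh}.$$
See Bakry et al. (2014, Theorems 4.7.2 and 5.5.2).

**Geometric tempering.** Write $\mu_\lambda=c_\lambda\nu^{1-\lambda}\pi^\lambda$. As noted by Chehab et al. (2025), the inequalities of Hölder and Jensen give
$$0\le\log c_\lambda\le\lambda K.\tag{5}$$
A *schedule* is any non-decreasing map $\lambda:[0,T]\to[0,1]$. We denote by $p_t$ the law of
$$dX_t=\nabla\log\mu_{\lambda_t}(X_t)\,dt+\sqrt2\,dB_t,\qquad X_0\sim\nu.\tag{6}$$
The schedule $\lambda\equiv1$ is vanilla Langevin, with law $\nu P_t$.

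## 3 Geometric tempering never does worse than its proposal

A kernel that preserves $\pi$ cannot increase an $f$-divergence to $\pi$. The kernels used in tempering do not preserve $\pi$, but the conclusion survives when they are applied in order, starting from $\nu$.

**Theorem 1 (No harm).** *Let $0=\lambda_0\le\dots\le\lambda_n\le1$, and let $Q_k$ be any Markov kernel preserving $\mu_{\lambda_k}$. Then $p=\nu Q_1\cdots Q_n$ satisfies*
$$\int(p-z\pi)_+\le\int(\nu-z\pi)_+\qquad\text{for all }z>0.\tag{7}$$
*Consequently $D_f(p,\pi)\le D_f(\nu,\pi)$ for every $f$, and $\nu\le M\pi$ implies $p\le M\pi$. The same holds for $p_t$ in (6), for every schedule and every $t$.*

*If $\lambda_n=1$, let $x_0\sim\nu$ and $x_k\sim Q_k(x_{k-1},\cdot)$. The annealed importance weight $w=\prod_{k=1}^n(\pi/\nu)(x_{k-1})^{\lambda_k-\lambda_{k-1}}$ satisfies $\mathbb Ef(w)\le\mathbb E_\nu f(\pi/\nu)$ for every convex $f$.*

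The proof is in Appendix A.2. It rests on the fact that, for *every* $z>0$, the unnormalized path $\nu^{1-\lambda}(z\pi)^\lambda$ is pointwise monotone in $\lambda$, and is therefore a geodesic in $L^1$.

In particular, annealed importance sampling (Neal, 2001) never has larger variance than plain importance sampling, however badly its kernels mix. The harm found by Chehab et al. (2025) is thus a loss of time: the divergence to $\pi$ never exceeds its initial value.

No other path has this property for all tensor powers.

**Proposition 2 (Converse).** *Let $\mu$ be a continuous positive probability density. Suppose that*
$$\mathrm{KL}(\nu^{\otimes n}Q,\pi^{\otimes n})\le\mathrm{KL}(\nu^{\otimes n},\pi^{\otimes n})$$
*for every $n$ and every $\mu^{\otimes n}$-reversible kernel $Q$. Then $\mu=\mu_\lambda$ for some $\lambda\in[0,1]$.*

The proof is in Appendix A.3.

## 4 Comparison with vanilla Langevin dynamics

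Define
$$\tau_{\rm van}(\epsilon)=\inf\{s:\mathrm{TV}(\nu P_s,\pi)\le\epsilon\},$$
$$\tau_{\rm temp}(\epsilon)=\inf\{T:\mathrm{TV}(p_T,\pi)\le\epsilon\text{ for some schedule}\}.$$
Clearly $\tau_{\rm temp}\le\tau_{\rm van}$. For the reverse direction we bound $\mathrm{TV}(p_TP_s,\nu P_s)$, which measures what remains of the tempering phase after a further time $s$ of vanilla Langevin. Since
$$\mathrm{TV}(\nu P_s,\pi)\le\mathrm{TV}(p_TP_s,\nu P_s)+\mathrm{TV}(p_T,\pi),\tag{8}$$
such a bound limits the gain from tempering. It equally limits the delay that a bad schedule can cause.

### 4.1 General proposals

For $\lambda\in(0,1]$, set
$$\Phi_\lambda(p)=\mathrm{KL}(p,\pi)+\Big(\frac1\lambda-1\Big)\mathrm{KL}(p,\nu).$$
This quantity decreases both under the dynamics at temperature $\lambda$ and when $\lambda$ increases.

**Lemma 3 (Dissipation budget).** *Consider a step schedule with values in $[\lambda',\lambda'']\subset(0,1]$. Let $\rho_t$ be the law of (6) started from $\rho_0$, where $\rho_0$ is bounded by a multiple of some $\mu_\lambda$. Then $\Phi_{\lambda''}(\rho_T)\le\Phi_{\lambda'}(\rho_0)$, and for bounded Lipschitz $g$,*
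$$|\rho_T(g)-\rho_0(g)|^2\le\Phi_{\lambda'}(\rho_0)\int_0^T\rho_t(|\nabla g|^2)\,dt.\tag{9}$$

When $\rho_0=\nu$, the budget $\Phi_{\lambda'}(\nu)$ equals $K$ for every schedule. Theorem 1 controls the integral in (9), which gives our first comparison.

**Theorem 4 (Polynomial speed-up).** *Let $1<q<\infty$. For every schedule and every $s\ge1/L$,*
$$\mathrm{TV}(p_TP_s,\nu P_s)^2\le KLT\Big(\frac{e^{R_q(\nu,\pi)}}{Ls}\Big)^{1-1/q}.$$
*Hence, for $\epsilon,\delta>0$,*
$$L\tau_{\rm van}(\epsilon+\delta)\le1+e^{R_q(\nu,\pi)}\Big(\frac{KL\,\tau_{\rm temp}(\epsilon)}{\delta^2}\Big)^{q/(q-1)}.$$
*If $\nu\le M\pi$, then $\tau_{\rm van}(\epsilon+\delta)\le MK\delta^{-2}\,\tau_{\rm temp}(\epsilon)$.*

Both results are proved in Appendix B.1. With bounded $\chi^2(\nu,\pi)$, the speed-up is at most quadratic. From a warm start it is at most a constant, which does not even involve $L$.

**Remark 5 (The bimodal example).** Let $\nu=\mathcal N(0,1)$ and $\pi=\frac12\mathcal N(0,1)+\frac12\mathcal N(m,1)$ with $m\ge2$. Appendix B.1 shows that, for every schedule,
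$$\mathrm{TV}(p_T,\pi)\ge\tfrac12-e^{-m^2/8}-\sqrt{mT}\,e^{-m^2/16}.$$
So the time needed is at least of order $e^{m^2/8}/m$. This raises the exponent $m^2/64$ of Chehab et al. (2025, Theorem 8) to the full barrier height $m^2/8$.

### 4.2 Gaussian and log-Sobolev proposals

Proposals are usually Gaussian, and are often fitted by minimizing $K$. Their Rényi divergences to $\pi$ may be much larger than $K$, or infinite. The speed-up is nevertheless bounded by a constant.

**Theorem 6 (Constant speed-up).** *Let $\kappa=\max(1,L\,C_{LS}(\nu))$, let $\delta\in(0,1)$, and put*
$$\Lambda=\exp\Big(1000\,\kappa\Big(\frac{1+K}\delta+\log\kappa\Big)\Big).$$
*For every schedule and every $s\ge\Lambda(T+1/L)$, we have $\mathrm{TV}(p_TP_s,\nu P_s)\le\delta$. Hence, for every $\epsilon>0$,*
$$\tau_{\rm van}(\epsilon+\delta)\le\Lambda\,\big(\tau_{\rm temp}(\epsilon)+1/L\big).$$

The proof, in Appendix B.2, splits the schedule at $1-\lambda\asymp1/\log(Ls)$. Before this point, the sampler stays in a region on which the slow observables $P_sh$ are almost constant. After it, the sampler is close to $\pi$ in a Rényi divergence of order about $\log(Ls)$. At that order, the polynomial loss of Theorem 4 becomes a constant.

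For example, let $\pi\propto e^{-nV}$, where $V$ has finitely many global minimizers, all non-degenerate. Let $\nu=\mathcal N(x_*,I/n)$ be centered at one of them. Then $\kappa$ is independent of $n$, and $K$ is bounded by Laplace's method. The time $\tau_{\rm van}$ may grow exponentially in $n$, but the gain from the best schedule stays bounded.

## 5 Examples where tempering is faster

**Increasing schedules.** Both comparisons are attained in dimension one, by two Gaussians separated by a wall.

**Theorem 7 (Sharpness).**

*(i) There are universal $c,C>0$ such that the following holds. For all $\kappa\ge C$ and $K_0\ge C\log\kappa$, there is a target with $L=\kappa$ such that, for $\nu=\mathcal N(0,1)$, we have $K\le K_0$ and*
$$\tau_{\rm van}(1/2)\ge e^{c\kappa K_0}\big(\tau_{\rm temp}(1/10)+1/L\big).$$

*(ii) For all $q\in(1,\infty)$ and $0<\alpha<q/(q-1)$, there is a sequence of pairs with bounded $R_q(\nu,\pi)$ along which*
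$$\frac{L\tau_{\rm van}(1/2)}{(1+L\tau_{\rm temp}(1/10))^\alpha}\to\infty.$$

The proof is in Appendix C.1. Part (i) matches Theorem 6 up to the constant in the exponent. Since $K\le R_q$, part (ii) also shows that Theorem 6 needs an assumption on the proposal.

**Oscillating schedules.** Chehab et al. (2025) list monotonicity of $\lambda$ among their regularity assumptions. It also has an exponential effect on the convergence time, even from a warm Gaussian start.

**Theorem 8 (Monotonicity is necessary).** *There are $M,c>0$ such that, for all large $\sigma$ and $\nu=\mathcal N(0,\sigma^2)$, some target on $\mathbb R$ satisfies*
$$\nu\le M\pi,\qquad|V_\pi''|\le M,\qquad\tau_{\rm temp}(1/2)\ge e^{c\sigma^2}.$$
*For the same pair, a non-monotone $\lambda:[0,T]\to\{0,1\}$ achieves $\mathrm{TV}(p_T,\pi)\le1/10$ with $T=O(\sigma^3)$.*

The proof is in Appendix C.2.

## 6 Conclusion

Geometric tempering with an increasing schedule never ends farther from the target than it began, and this limits how much it can accelerate Langevin dynamics. With a Gaussian proposal, the logarithm of the speed-up is at most of order $\kappa(1+K+\log\kappa)$, and the term $\kappa K$ is attained. At bounded condition number, a large gain therefore requires a poor proposal.

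Our comparisons concern continuous time, allow an additive slack $\delta$ in total variation, and do not cover resampling. We have not determined the optimal dependence on $\delta$, or whether the term $\kappa\log\kappa$ is needed.

# Appendix

## A Safety of geometric tempering

### A.1 Reduction to step schedules

Replace $\lambda_t$ by the step schedule $\lfloor n\lambda_t\rfloor/n$. The drifts are Lipschitz, so Grönwall's lemma shows that the solutions of (6), driven by the same Brownian motion, converge almost surely as $n\to\infty$. Bounds on $p_T(g)$ for bounded continuous $g$ therefore pass to the limit.

This covers $g=P_sh$. It also covers (7), whose left side is the supremum of $p(g)-z\pi(g)$ over continuous $g$ with values in $[0,1]$. We may thus assume that schedules are step functions. An initial step at $\lambda=0$ leaves $\nu$ unchanged and can be deleted.

### A.2 Proof of Theorem 1

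Fix $z>0$. Put $\tilde\mu_\lambda=\nu^{1-\lambda}(z\pi)^\lambda$ and $\Delta(\rho,\rho')=\int(\rho-\rho')_+$. The quantity $\Delta$ satisfies the triangle inequality, and it does not increase when the same Markov kernel is applied to both arguments.

**Step 1: additivity along the path.** For each $x$, the map $\lambda\mapsto\tilde\mu_\lambda(x)$ is monotone. Hence, for $a\le b\le c$,
$$\Delta(\tilde\mu_a,\tilde\mu_b)+\Delta(\tilde\mu_b,\tilde\mu_c)=\Delta(\tilde\mu_a,\tilde\mu_c).\tag{10}$$
The same identity holds with the arguments of each $\Delta$ exchanged.

**Step 2: induction.** Let $p^k=\nu Q_1\cdots Q_k$. We claim that $\Delta(p^k,\tilde\mu_{\lambda_k})\le\Delta(\nu,\tilde\mu_{\lambda_k})$. This is clear for $k=0$. Since $Q_k$ preserves $\tilde\mu_{\lambda_k}$,
$$\Delta(p^k,\tilde\mu_{\lambda_k})\le\Delta(p^{k-1},\tilde\mu_{\lambda_k})\le\Delta(p^{k-1},\tilde\mu_{\lambda_{k-1}})+\Delta(\tilde\mu_{\lambda_{k-1}},\tilde\mu_{\lambda_k}).$$
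The induction hypothesis and (10) give the claim. One more use of (10) yields
$$\Delta(p^n,z\pi)\le\Delta(\nu,\tilde\mu_{\lambda_n})+\Delta(\tilde\mu_{\lambda_n},\tilde\mu_1)=\Delta(\nu,z\pi),$$
which is (7).

For non-negative random variables with equal means, the inequalities $\mathbb E(X-z)_+\le\mathbb E(Y-z)_+$ for all $z>0$ imply $\mathbb Ef(X)\le\mathbb Ef(Y)$ for all convex $f$. Applying this to $p/\pi$ and $\nu/\pi$ under $\pi$ gives the claim on $D_f$. Taking $z=M$ in (7) gives the claim on warm starts.

**Step 3: importance weights.** Let $w_k=\prod_{j\le k}(z\pi/\nu)(x_{j-1})^{\lambda_j-\lambda_{j-1}}$, so that $w_0=1$ and $w_n=zw$. By induction, $\mathbb E[w_kh(x_k)]=\int h\tilde\mu_{\lambda_k}$ for all $h\ge0$ (Neal, 2001). Hence $\mathbb E(w_k-w_{k-1})_+=\Delta(\tilde\mu_{\lambda_k},\tilde\mu_{\lambda_{k-1}})$. Summing over $k$ and using Step 1,
$$\mathbb E(zw-1)_+\le\Delta(z\pi,\nu)=\mathbb E_\nu(z\pi/\nu-1)_+.$$
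Both weights have mean one and $z$ is arbitrary, so the convex order follows. ∎

### A.3 Proof of Proposition 2

Put $a=\nu/\mu$ and $b=\pi/\mu$. Given $x\ne y$, take disjoint balls $E$ and $F$, centered at $x$ and $y$, of equal $\mu$-mass $\zeta$. Let $Q$ send points of $E$ to $\mu(\cdot\mid F)$, send points of $F$ to $\mu(\cdot\mid E)$, and fix all other points. This kernel is $\mu$-reversible.

As $\zeta\to0$, the density $\nu Q/\mu$ equals $a(y)+o(1)$ on $E$ and $a(x)+o(1)$ on $F$. Therefore
$$\mathrm{KL}(\nu Q,\pi)-\mathrm{KL}(\nu,\pi)=\zeta\,\big(a(x)-a(y)\big)\big(\log b(x)-\log b(y)\big)+o(\zeta).$$
So $a(x)>a(y)$ and $b(x)>b(y)$ cannot both hold.

Let $\Gamma=(\log a,\log b)$, and apply this conclusion to every tensor power. It shows that the additive group $G\subset\mathbb R^2$ generated by the differences $\Gamma(x)-\Gamma(y)$ misses $(0,\infty)^2$. A lattice of rank two meets that quadrant, so $G$ lies in a line. Since $G=-G$, the line can be taken to be $\{(1-\lambda)z_1+\lambda z_2=0\}$ with $\lambda\in[0,1]$. Thus $a^{1-\lambda}b^\lambda$ is constant, which means that $\mu=\mu_\lambda$. ∎

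## B Upper bounds on the speed-up

### B.1 Proofs of Lemma 3, Theorem 4 and Remark 5

*Proof of Lemma 3.* Expanding the logarithm gives
$$\lambda\Phi_\lambda(p)=\mathrm{KL}(p,\mu_\lambda)+\log c_\lambda.\tag{11}$$
Under Assumption 1, $\rho_t$ has finite entropy and second moment, so these quantities are finite. During a step at $\lambda$, the entropy dissipation identity gives
$$\frac d{dt}\Phi_\lambda(\rho_t)=-\frac1\lambda\mathrm{FD}(\rho_t,\mu_\lambda)\le-\mathrm{FD}(\rho_t,\mu_\lambda).$$
Increasing $\lambda$ does not increase $\Phi_\lambda(p)$. Summing over the steps,
$$\Phi_{\lambda''}(\rho_T)+\int_0^T\mathrm{FD}(\rho_t,\mu_{\lambda_t})\,dt\le\Phi_{\lambda'}(\rho_0).$$
The Fokker–Planck equation gives
$$\rho_T(g)-\rho_0(g)=-\int_0^T\rho_t\big(\langle\nabla g,\nabla\log(\rho_t/\mu_{\lambda_t})\rangle\big)\,dt.$$
Cauchy–Schwarz and $\Phi_{\lambda''}\ge0$ now yield (9). ∎

*Proof of Theorem 4.* Let $g=P_sh$ with $0\le h\le1$, and let $\varphi=|\nabla g|^2/L$. By (2) and (4),
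$$0\le\varphi\le1,\qquad\pi(\varphi)\le1/(Ls).\tag{12}$$
Hölder's inequality and Theorem 1 give
$$p_t(\varphi)\le\|p_t/\pi\|_{L^q(\pi)}\,\pi(\varphi)^{1-1/q}\le\big(e^{R_q(\nu,\pi)}/(Ls)\big)^{1-1/q}.$$
Insert this in (9) with $\rho_0=\nu$, and take the supremum over $h$. This proves the first bound.

If $\nu\le M\pi$, then $p_t\le M\pi$. So for every bounded Lipschitz $g$, (9) gives
$$|p_T(g)-\nu(g)|^2\le KMT\,\pi(|\nabla g|^2).\tag{13}$$
With (2), this yields $\mathrm{TV}(p_TP_s,\nu P_s)^2\le KMT/s$. Both bounds on $\tau_{\rm van}$ follow from (8). ∎

*Proof of Remark 5.* Here $M=2$ and $K\le\log2$. Let $g$ rise linearly from $0$ to $1$ on $[m/2-1/m,\,m/2+1/m]$, and be constant on either side. On this interval $\pi\le0.4\,e^{1/2-m^2/8}$, so $\pi(g'^2)\le0.33\,me^{-m^2/8}$. Also $\pi(g)=1/2$ by symmetry, and $\nu(g)\le\frac12e^{1/2-m^2/8}\le e^{-m^2/8}$. Apply (13) and $\mathrm{TV}(p_T,\pi)\ge\pi(g)-p_T(g)$. ∎

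### B.2 Proof of Theorem 6

We first show that slow observables of the target are nearly constant under the proposal. Inequality (1) alone would give an error of order $1/\log(Ls)$, and we need a negative power of $Ls$.

**Lemma 9.** *Let $g=P_sh$ with $0\le h\le1$, and suppose $\ell:=\log(Ls)\ge8(K+1)$. Then*
$$\mathrm{Var}_\nu(g)\le15\kappa\,e^{-\ell/(32\kappa)}.$$

*Proof.* Let $G=P_{1/L}\big(|\nabla P_{s-1/L}h|^2/L\big)$. Since $s\ge2/L$, inequalities (2)–(4) give
$$0\le G\le2/e,\qquad\pi(G)\le e^{-\ell},\qquad|\nabla g|^2\le e^2LG.$$
If $G\equiv0$, there is nothing to prove. Otherwise $G>0$ everywhere, and we set $v=\sqrt{\log(1/G)}$. Applying (4) to $G$,
$$|\nabla v|^2=\frac{|\nabla G|^2}{4G^2\log(1/G)}\le L.$$

Markov's inequality gives $\pi(v^2\le\ell/2)\le e^{-\ell/2}$. By (1), $\nu(v^2\le\ell/2)\le2(K+1)/\ell\le1/4$. Hence $\nu(v)\ge\frac34\sqrt{\ell/2}\ge\sqrt\ell/2$.

Concentration under $\nu$ now gives $\nu(v\le\sqrt\ell/4)\le e^{-\ell/(32\kappa)}$. It follows that
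$$\nu(G)\le e^{-\ell/16}+e^{-\ell/(32\kappa)}\le2e^{-\ell/(32\kappa)}.$$
The Poincaré inequality for $\nu$ gives $\mathrm{Var}_\nu(g)\le e^2\kappa\,\nu(G)$, and $2e^2<15$. ∎

*Proof of Theorem 6.* Let $\delta\le1/2$ and $J=(K+1)/\delta$, so that $J\ge2(K+1)$. We show that
$$Ls\ge e^{200\kappa(J+\log\kappa)}(1+LT)\tag{14}$$
implies $|p_T(g)-\nu(g)|\le5\delta$ for every $g=P_sh$ with $0\le h\le1$. The theorem then follows by replacing $\delta$ with $\delta/5$ and using (8).

Put
$$\ell=\log(Ls),\qquad\eta=64\kappa J/\ell\le1/2,\qquad\lambda_*=1-\eta,\qquad\mu_*=\mu_{\lambda_*}.$$
Let $p_*$ be the law at the end of the last step with $\lambda\le\lambda_*$, or $\nu$ if there is no such step. Lemma 3 gives $\Phi_{\lambda_*}(p_*)\le K$. By the definition of $\Phi$, (5) and (11),
$$\mathrm{KL}(p_*,\nu)\le K/\eta,\qquad\mathrm{KL}(p_*,\mu_*)\le K.\tag{15}$$

**Step 1: the early phase.** Let $E=\{|g-\nu(g)|>\delta\}$. Lemma 9 and Chebyshev's inequality give
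$$\nu(E)\le15\kappa\delta^{-2}e^{-\ell/(32\kappa)}\le e^{-\ell/(64\kappa)}.$$
The last inequality uses (14) and $\log(15\delta^{-2})\le3J$. By (1) and (15),
$$p_*(E)\le\frac{K+1}\eta\cdot\frac{64\kappa}\ell=\delta.$$
Hence $|p_*(g)-\nu(g)|\le2\delta$.

**Step 2: truncation.** Since $x\log x\ge-1$, (15) implies $p_*\big((\log(p_*/\mu_*))_+\big)\le K+1$. So the event $F=\{p_*\le e^J\mu_*\}$ has $p_*$-probability at least $1-\delta$. The conditioned law $\rho_0=p_*(\cdot\mid F)$ satisfies
$$\mathrm{TV}(\rho_0,p_*)\le\delta,\qquad\rho_0\le2e^J\mu_*.$$
By (5), (11) and $\lambda_*\ge1/2$,
$$\Phi_{\lambda_*}(\rho_0)\le2(J+\log2)+K\le3J.$$

**Step 3: the late phase.** The rest of the schedule has duration $T'\le T$. Let $\rho_t$ and $\bar\rho_t$ be the laws obtained by running it from $\rho_0$ and from $\mu_*$. Then $\rho_t\le2e^J\bar\rho_t$.

The family $(\mu_\lambda)_{\lambda\ge\lambda_*}$ is the geometric path from $\mu_*$ to $\pi$. So Theorem 1 applies to $\bar\rho_t$, with $\mu_*$ as the proposal. Since $\mu_*/\pi=c_{\lambda_*}(\nu/\pi)^\eta$,
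$$\|\bar\rho_t/\pi\|_{L^{1/\eta}(\pi)}\le\|\mu_*/\pi\|_{L^{1/\eta}(\pi)}=c_{\lambda_*}\le e^K.$$
By Hölder's inequality, (12) and $(Ls)^\eta=e^{64\kappa J}$,
$$\rho_t(|\nabla g|^2)\le2e^{J+K}L\,(Ls)^{\eta-1}\le2e^{66\kappa J}/s.$$
Lemma 3 then gives
$$|\rho_{T'}(g)-\rho_0(g)|^2\le6Je^{66\kappa J}\,T/s\le\delta^2.$$
The last inequality uses (14) and $\delta\ge1/J$.

**Step 4: conclusion.** Markov kernels contract total variation, so $\mathrm{TV}(p_T,\rho_{T'})\le\delta$. Comparing $p_T,\rho_{T'},\rho_0,p_*,\nu$ in turn gives
$$|p_T(g)-\nu(g)|\le\delta+\delta+\delta+2\delta.\qquad∎$$

## C Lower bounds on the speed-up

### C.1 Proof of Theorem 7

Write $\gamma_a=\mathcal N(a,1)$. Fix a smooth $\psi:\mathbb R\to[0,1]$ supported in $[1,3]$ and equal to $1$ on $[3/2,5/2]$. For $r>0$, $b\ge8r$, $H>0$ and $\theta\in[0,1)$, define
$$W(x)=H\psi(x/r),\qquad\nu\propto\gamma_0e^{-\theta W},\qquad\pi\propto\gamma_be^{-W},\qquad\beta=4r/b.$$
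Assumption 1 holds with $L=\|\psi''\|_\infty H/r^2$.

**Lemma 10.** *There is a universal $r_0$ such that, for $r\ge r_0$,*
$$\tau_{\rm temp}(1/10)\le(r+K)e^{(\theta+\beta)H}+b,\qquad\tau_{\rm van}(1/2)\ge e^{H-2b^2}.$$

*Proof.* Here $o(1)$ refers to $r\to\infty$, uniformly in the other parameters. We have $\mu_\beta\propto\gamma_{4r}e^{-((1-\beta)\theta+\beta)W}$. The wall $W$ is non-negative and supported in $[r,3r]$, which has mass $o(1)$ under each of $\gamma_0,\gamma_{4r},\gamma_b$. So $\nu,\mu_\beta,\pi$ are within $o(1)$ of these three Gaussians in TV, and their normalizing integrals lie in $[1/2,1]$.

**Step 1: tempered dynamics.** Holley–Stroock gives $C_{LS}(\mu_\beta)\le e^{(\theta+\beta)H}$, and (5) and (11) give $\mathrm{KL}(\nu,\mu_\beta)\le K$. Hold $\lambda=\beta$ for time $(r+K)e^{(\theta+\beta)H}$. The KL divergence to $\mu_\beta$ is then at most $e^{-2r}$, so the law is within $o(1)$ of $\gamma_{4r}$.

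Next hold $\lambda=1$ for time $b$. Started from $\gamma_{4r}$, and until it enters $(-\infty,3r]$, the process equals $m_t+Y_t$. Here $m_t=b-(b-4r)e^{-t}$ and $Y$ is a stationary Ornstein–Uhlenbeck process.

We have $m_t-3r\ge r$ for all $t$, and $m_t-3r\ge b/4$ for $t\ge1$. Since $\mathbb E\sup_{[0,1]}Y^2<\infty$, a union bound over unit intervals shows that the probability of entering is $O(r^{-2}+b\cdot b^{-2})=o(1)$. The final law is therefore within $o(1)$ of $\gamma_{m_b}$, and hence of $\pi$.

**Step 2: vanilla dynamics.** Let $\rho=\gamma_0(\cdot\mid[-r,r])$, which is within $o(1)$ of $\nu$. On $[-r,r]$ we have $\pi\ge\gamma_b$, so
$$\rho\le2e^{br+b^2/2}\pi\le e^{b^2}\pi.$$
Hence $\mathrm{KL}(\rho,\pi)\le b^2$ and $\rho P_t\le e^{b^2}\pi$ for all $t$.

Let $g$ rise from $0$ to $1$ inside $[3r/2,5r/2]$, with $|g'|\le1$. Then $\rho(g)=0$, $\pi(g)=1-o(1)$ and $\pi(g'^2)\le2e^{-H}$. For $s\le e^{H-2b^2}$, Lemma 3 with $\lambda\equiv1$ gives
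$$(\rho P_s)(g)^2\le2b^2s\,e^{b^2-H}\le2b^2e^{-b^2}=o(1).$$
Thus $\mathrm{TV}(\nu P_s,\pi)=1-o(1)$. ∎

*Proof of Theorem 7(i).* Take $\theta=0$, $b=8r=\sqrt{K_0}$ and $H=\kappa r^2/\|\psi''\|_\infty$. Then $L=\kappa$, $\beta=1/2$, and $H$ is a universal multiple of $\kappa K_0$. If $C$ is large enough, then $r\ge r_0$, $H\ge12K_0$, and
$$K\le b^2/2+\gamma_0(W)\le K_0/2+He^{-K_0/128}\le K_0.$$
By Lemma 10,
$$\frac{\tau_{\rm van}(1/2)}{\tau_{\rm temp}(1/10)+1/L}\ge e^{H/2-3K_0}\ge e^{H/4}.\qquad∎$$

*Proof of Theorem 7(ii).* Take $\theta=1-1/q$ and $r=r_0$. Fix $b\ge8r$ so large that $\alpha(\theta+\beta)<1$, and let $H\to\infty$. The wall cancels in $\nu^q\pi^{1-q}$, so
$$\int\nu^q\pi^{1-q}\le2^q\int\gamma_0^q\gamma_b^{1-q}=2^qe^{q(q-1)b^2/2}.$$
Thus $R_q$ and $K$ stay bounded, while $L=\Theta(H)$. By Lemma 10, the ratio in the statement is at least $e^{(1-\alpha(\theta+\beta))H-o(H)}$, which tends to infinity. ∎

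### C.2 Proof of Theorem 8

**Step 1: construction.** Let $u$ be smooth and $1$-periodic, with $u'>0$ on $(0,1/4)$ and $u'<0$ on $(1/4,1)$. Let $\phi_t$ be the flow of $\dot y=-u'(y)$. The displacement $\phi_t(y)-y$ is periodic and bounded by $1$. On $(-3/4,1/4)$ it converges to $-y$, so its mean over a period tends to $1/4$.

Fix $t_0$ for which this mean is at least $0.21$. Modulo $1$, the density of $\mathcal N(y,2)$ is within $0.01$ of $1$. Hence
$$\mathbb E\,\phi_{t_0}(y+\sqrt2B_1)-y\ge1/5\qquad\text{for all }y.\tag{16}$$

A large constant $A\ge t_0$ and a small constant $\epsilon\in(0,1)$ are chosen in Step 3. Let $\chi$ be smooth and convex, with $\chi(y)=y_+$ for $|y|\ge1$. Put $m=\epsilon\sigma^2$, $x_0=m/2-3/\epsilon$, and
$$\pi(x)\propto\nu(x)\exp\big(-Au(x)+\epsilon\chi(x-x_0)\big).$$
The right side equals $\mathcal N(0,\sigma^2)e^{-Au}$ for $x\le x_0-1$, and $e^3\mathcal N(m,\sigma^2)e^{-Au}$ for $x\ge x_0+1$. As $\sigma\to\infty$, its integral tends to $(1+e^3)\int_0^1e^{-Au}$.

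Therefore $\nu\le M\pi$ and $|V_\pi''|\le M$, with $M$ independent of $\sigma$. Moreover, the law $\pi_+\propto\mathcal N(m,\sigma^2)e^{-Au}$ satisfies $\mathrm{TV}(\pi_+,\pi)\to1/(1+e^3)<1/20$.

**Step 2: increasing schedules are slow.** Let $g$ rise linearly from $0$ to $1$ on $[m/2,m/2+1]$. Then $\nu(g)=o(1)$, $\pi(g)>0.9$ and $\pi(g'^2)=O(e^{-\epsilon^2\sigma^2/8})$. By (13) and $K\le\log M$, we have $p_T(g)=o(1)$ for every schedule with $T\le e^{\epsilon^2\sigma^2/9}$.

**Step 3: cycling crosses the barrier.** One cycle holds $\lambda=0$ for time $1$, then $\lambda=1$ for time $t_0/A$. Let $Y$ have drift $-y_+/\sigma^2-\lambda_tAu'(y)$, with the same initial point and Brownian motion as $X$. Since $\chi'\ge0$, one-dimensional comparison gives $X\ge Y$.

Start a cycle of $Y$ at $y\le2m$, and call its endpoint $\xi$. Put
$$N=\sqrt2\sup_{t\le2}|B_t|+t_0\|u'\|_\infty,\qquad N'=\sqrt2\sup_{t\le t_0/A}|B_{1+t}-B_1|.$$
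During the cycle $Y_t\le y+N$, so the term $(Y_t)_+/\sigma^2$ is at most $\zeta:=2\epsilon+N/\sigma^2$. Thus $|\xi-y|\le N+2\zeta$, and Grönwall's lemma gives
$$|\xi-\phi_{t_0}(y+\sqrt2B_1)|\le e^{t_0\|u''\|_\infty}(2\zeta+N').$$
Choose $A$ large and $\epsilon$ small, so that the right side has mean at most $1/10$ for all large $\sigma$. By (16), $\mathbb E(\xi-y)\ge1/10$.

The variable $\xi-y$ has uniformly bounded exponential moments. So there are $a>0$ and $\omega<1$, independent of $\sigma$, such that $\mathbb Ee^{-a(\xi-y)}\le\omega$ for all $y\le2m$. For $y>2m$, comparison with the start at $2m$ gives $\mathbb Ee^{-a\xi}\le e^{-2am}$. After $n$ cycles from $\nu$, the position $\xi_n$ therefore satisfies
$$\mathbb Ee^{-a\xi_n}\le\omega^ne^{a^2\sigma^2/2}+\frac{e^{-2am}}{1-\omega}.$$
For some $n=O(\sigma^2)$, the right side is $O(e^{-2am})$. At the corresponding time $t_1=O(\sigma^2)$, Markov's inequality gives $\mathbb P(X_{t_1}\le m)=o(1)$.

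**Step 4: relaxation in the second mode.** The drift of $X$ differs by a bounded function from that of the stationary Ornstein–Uhlenbeck process with law $\nu$. Hence $\mathbb E|X_{t_1}|=O(\sigma^2)$, and Girsanov's theorem gives $\mathrm{KL}(p_{t_1},\nu)=O(\sigma^2)$. Since
$$\log(\nu/\pi_+)(x)=-\epsilon x+\epsilon^2\sigma^2/2+O(1),$$
we obtain $\mathrm{KL}(p_{t_1},\pi_+)=O(\sigma^2)$.

Now hold $\lambda=1$ for time $\sigma^3$. Let $Z$ be the Langevin diffusion for $\pi_+$, started at $X_{t_1}$ and driven by the same noise. Holley–Stroock gives $C_{LS}(\pi_+)=O(\sigma^2)$, so the final law of $Z$ is within $o(1)$ of $\pi_+$. The processes $X$ and $Z$ agree as long as $Z>m/2$. It remains to show that $Z$ stays above $m/2$ with probability $1-o(1)$.

Let $Z^\circ$ be a stationary solution with the same noise and an independent initial point. Its drift on $(-\infty,m]$ is at least $-A\|u'\|_\infty$. If $Z^\circ$ visits $(-\infty,m/2]$ during $[k,k+1]$, then one of two events occurs:

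- $Z_k^\circ\le3m/4$;
- $\sqrt2B$ oscillates by at least $m/4-A\|u'\|_\infty$ on $[k,k+1]$.

Each has probability $e^{-\Omega(\sigma^2)}$. So $Z^\circ$ stays above $m/2$ up to time $\sigma^3$ with probability $1-o(1)$. This remains true conditionally on $\{Z_0^\circ\le m\}$, an event that is independent of $Z$ and has probability bounded below. On $\{Z_0\ge m\ge Z_0^\circ\}$, comparison gives $Z\ge Z^\circ$. Together with Step 3, this proves the claim about $Z$.

Thus $\mathrm{TV}(p_T,\pi)\le1/20+o(1)$ at time $T=t_1+\sigma^3$. ∎
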